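# Sample-Optimal Learning of Capacity-Achieving Inputs via Debiased Dual Critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communicating near capacity requires a good input distribution, which must be learned from training symbols when the channel is unknown. We determine how many are needed. For discrete memoryless channels with $A\ge4$ inputs and $S\ge3$ outputs, the minimax number of adaptive channel uses needed to come within a small $\epsilon$ of capacity is, up to absolute constants,
$$
\frac{AS}{\epsilon\log S}+\frac{A\log^2\min\{A,S\}}{\epsilon^2}.
$$
For large output alphabets, this is less than the number of entries of the channel matrix. The rate is attained by an actor-critic method based on the dual representation of entropy. Its main component is a noisy critic whose mean is as accurate as a plug-in critic trained on order $\log S$ times more data. We also show that non-adaptive training loses a factor $\log A$ in the second term. For estimating the capacity itself, our bounds match when the first term dominates, and are within a factor $\log^2\min\{A,S\}$ otherwise.

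## 1 Introduction

When a channel matrix $W$ is known, the Blahut–Arimoto algorithm computes an input distribution that maximizes mutual information [1, 4]. Often, however, the channel can only be probed: one sends an input $x$ and observes an output drawn from the row $W_x$. The objective is then an unknown concave function,
$$
I(p)=H(pW)-\sum_xp_xH(W_x).
$$

Its gradient is, up to an additive constant, the conditional mean of the pseudo-reward $\log(W_x(y)/pW(y))$. The obvious approach samples every input equally and substitutes the empirical channel. Egger et al. [5] analyze capacity estimation under equal allocation and leave adaptive allocation open. Liu, Zhang and Poor [11] show that decoders and code rates can be learned, and leave open the learning of a nearly capacity-achieving input distribution under limited interaction. To our knowledge, the sample complexity of the latter task was unknown even with unlimited interaction.

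We determine that complexity using an idea of Naskar and Aggarwal [13] from reinforcement learning with concave utilities. They learn the dual pseudo-reward directly and correct it so that its mean matches a much longer training run. The correction increases the second moment, which the actor tolerates far better than bias. Two new ingredients make this approach optimal for channels.

**Technical novelty: a critic whose mean is almost a valid dual function.** We replace the multilevel correction of [13] by an explicit polynomial correction. From one Poisson count with mean $\lambda$, it produces a statistic whose expectation lies between $\log\lambda$ and $\log(\lambda+1/L)$. Taking $L\asymp\log S$ reduces the dual error from $m$ samples to $O(S/(m\log S))$.

**Technical novelty: reusing the critic's data.** With few inputs, the sample budget does not allow fresh data for each iterate, so the critic's noise persists across rounds. We switch off the correction on a small set of outputs and show that the slack in the dual inequality absorbs the remaining noise.

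**Contributions.** Write $M=\min\{A,S\}$.

- We prove matching upper and lower bounds for learning an input distribution (Theorem 1).
- We prove that adaptivity is necessary to attain this rate (Theorem 2).
- We extend the upper bound to capacity estimation and prove that its first term is optimal (Theorem 3).

| Method | Task | Channel uses |
|---|---|---|
| Empirical channel, equal allocation | Capacity | $\Omega(AS/\epsilon)$ (Remark 1) |
| Any non-adaptive method | Input distribution | $\Omega\big(\frac{AS}{\epsilon\log S}+\frac{A\log A\log^2M}{\epsilon^2}\big)$ |
| **This work** | **Input distribution** | $\Theta\big(\frac{AS}{\epsilon\log S}+\frac{A\log^2M}{\epsilon^2}\big)$ |
| **This work** | **Capacity** | $O\big(\frac{AS}{\epsilon\log S}+\frac{A\log^2M}{\epsilon^2}\big)$ |

*Table 1: Worst-case sample sizes. All four bounds are proved below.*

### 1.1 Related Works

**Learning unknown channels.** Tope and Morris [16] and Egger et al. [5] give confidence bounds for the capacity of an observed channel. The latter use them to identify the best of several channels. Liu, Zhang and Poor [11] learn a decoding metric and a rate for a given input distribution.

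**Entropy estimation.** The saving of a factor $\log S$ for entropy is due to Valiant and Valiant [17]. Jiao et al. [10] and Wu and Yang [19] found the minimax rate by polynomial approximation, and Hao and Orlitsky [9] developed the view of this saving as data amplification. These works estimate a number, whereas our actor needs an approximate supergradient at every iterate. Our construction starts from the digamma statistic [8] and the classical Gauss–Laguerre remainder formula. One of our lower bounds uses moment matching as in [17, 19].

**Duality and bandits.** Blahut–Arimoto has a proximal-point interpretation [12]. Zahavy et al. [20] treat concave utilities as a game against a dual player, and Tiapkin et al. [15] use a log-loss forecaster as that player for entropy maximization. We follow them when there are many inputs. Our actor is the bandit method of Audibert and Bubeck [2] in mirror-ascent form. Our other lower bound adapts the change-of-measure argument of [3].

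## 2 Problem Setup

A channel has rows $W_x$, $x\in[A]$, each a distribution on $S$ outputs. Logarithms are natural. Write $h_x=H(W_x)$ and $C=\max_pI(p)$. Fix a maximizer $p^*$, and put $q^*=p^*W$ and $\mathcal G(p)=C-I(p)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide only absolute constants.

A learner chooses each input from the previous observations and its own randomness. Let $n^*(A,S,\epsilon)$ be the least $n$ for which some learner, using the channel at most $n$ times, returns $\hat p$ with $\mathbb E\,\mathcal G(\hat p)\le\epsilon$ for every $W$. Define $n^*_{\rm fix}$ in the same way for learners that choose all inputs before seeing any output. Define $n^*_{\rm cap}$ for adaptive learners that return $\hat C$ with $\mathbb E|\hat C-C|\le\epsilon$.

### 2.1 Pseudo-reward via Dual Representation

For $a\ge0$ and $c>0$, let $d(a,c)=a\log(a/c)-a+c\ge0$. For vectors, $d$ is summed over coordinates and $|c|=\sum_yc(y)$. Put $D_x(c)=\sum_yW_x(y)\log(W_x(y)/c(y))$.

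**Proposition 1 (Dual identities).** *For all distributions $q,p$ and every positive vector $c$,*
$$
\langle q,-\log c\rangle=H(q)+d(q,c)-(|c|-1),\tag{1}
$$
$$
\mathcal G(p)=\sum_xp_x\big(C-D_x(c)\big)+d(pW,c)-(|c|-1).\tag{2}
$$

*Proof.* We have $\sum_yq\log(q/c)=d(q,c)+1-|c|$, which is (1). Take $q=pW$ and subtract $\langle p,h\rangle$ to obtain (2). ∎

Thus a critic $r=-\log c$ gives a linear upper bound on entropy, up to the excess mass $|c|-1$, with slack $d(q,c)$.

### 2.2 Debiased Critic Estimation

Fix an integer $L\ge1$. Let $Q$ be the square of the $L$th Laguerre polynomial,
$$
Q(\lambda)=\Big(\sum_{j=0}^L\binom Lj\frac{(-\lambda)^j}{j!}\Big)^2.
$$
Define coefficients $\beta_j$, which vanish for $j\ge2L$, by the polynomial identity
$$
\sum_j\beta_j\lambda^j=\int_0^\infty e^{-t}\,\frac{Q(-t)-Q(\lambda)}{(\lambda+t)\,Q(-t)}\,dt.
$$
With $\psi$ the digamma function, our substitute for the logarithm of a count $j$ is
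$$
g(j)=\psi(j+1)-j!\,\beta_j.\tag{3}
$$

## 3 Algorithm

The algorithm takes an integer $m\ge m_0S/\log S$, where $m_0$ is a large absolute constant. In particular, $m\ge m_0$ and $S\le m^2$. Put
$$
n=Am,\qquad b=m^{1/6},\qquad\gamma=4b^2/m,\qquad\eta=1/(\sigma\sqrt n),
$$
with $\sigma\ge1$ specified below.

> **Algorithm 1: Dual Actor-Critic for Channels**
>
> 1. Collect the critic's initial data. Let $p_1$ be uniform.
> 2. For $t=1,\dots,n$:
>    - Form the reward function $R_t(x,y)$ by (4) or (6), clipped to $[-b,b]$.
>    - Send $X_t\sim p_t$ and observe $Y_t$.
>    - Update $p_{t+1}$ by (7).
> 3. Return $\bar p=n^{-1}\sum_tp_t$.

### 3.1 Critic Estimator

**Many inputs ($A\ge S^{1/100}$).** Here the actor's own observations suffice for the output critic, and only the row entropies need debiasing.

For each input $x$, compute an estimate of $h_x$ from $m$ fresh uses, by the estimator of Fact 2 in Appendix G. Compute a further independent estimate whenever the actor completes another $m$ plays of $x$. Let $\hat h_t(x)$ be the average of the estimates available before round $t$. At most $2A$ estimates are computed in total.

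With $K_t(y)=\#\{s<t:Y_s=y\}$, set $\sigma=\log(eS)$ and
$$
r_t(y)=\min\Big\{\log\frac{t-1+S}{K_t(y)+1},\,2\log m\Big\},\qquad R_t(x,y)=r_t(y)-\hat h_t(x).\tag{4}
$$

**Few inputs ($A<S^{1/100}$).** For large absolute constants $c_1,c_2$, put
$$
L=\Big\lceil\frac{\log_{10}S}{100}\Big\rceil,\qquad\Gamma=10^L,\qquad\Lambda=c_1A\log m,\qquad T=\lceil c_2\Gamma\Lambda\rceil^2.
$$
Then $T\lesssim S^{0.04}\log^2m$. Set $\sigma=\log(eA)+(ST^2/m)^{1/4}$.

Collect two independent pools. For each input, a pool holds $m$ independent blocks, each containing a $\mathrm{Poisson}(1)$ number of outputs. If the pools require more than $4Am$ uses, return the uniform distribution instead.

For $k\in\{0,\dots,m\}^A$, let $N_k(y)$ count $y$ in the first $k_x$ blocks of each input $x$ in the first pool. Define $N'_k(y)$ from the second pool. For fixed $k$, these are independent Poisson variables with means $\lambda_k(y)=\sum_xk_xW_x(y)$. Write $N_x,N'_x$ for the counts from all $m$ blocks of input $x$ alone.

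Let $\mathcal B_k=\{y:N'_k(y)\le T\}$ be the set of *light* outputs. For each $x$, mark the $T^4$ light outputs with the largest $N'_x(y)$, or all of them if there are fewer. Let $\mathcal E_k$ be the set of marked outputs. Define
$$
r_k(y)=\begin{cases}\log\big(m/(4T)\big),&y\in\mathcal E_k,\\ \log m-g(N_k(y)),&y\notin\mathcal E_k,\end{cases}\qquad f_x(y)=\log m-g(N_x(y)),\tag{5}
$$
and, with rounding taken coordinatewise,
$$
R_t(x,y)=r_{\lceil mp_t\rceil}(y)-f_x(y).\tag{6}
$$

In both regimes the algorithm uses the channel at most $5Am$ times.

### 3.2 Actor Update

Let $\hat\rho_t(x)=R_t(X_t,Y_t)\mathbf 1\{X_t=x\}/p_t(x)$. The Bregman divergence of $-2\sum_x\sqrt{p_x}$ is
$$
\Phi(v,p)=\sum_x\frac{(\sqrt{v_x}-\sqrt{p_x})^2}{\sqrt{p_x}}.
$$
Maximizing over distributions $v$ with all $v_x\ge\gamma/A$, set
$$
p_{t+1}=\arg\max_v\big\{\eta\langle v,\hat\rho_t\rangle-\Phi(v,p_t)\big\}.\tag{7}
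$$

## 4 Assumptions and Main Result

The channel is arbitrary. Its entries may vanish, and $p^*$ need not be unique. The lower bounds use only the following restriction on parameters.

**Assumption 1.** $A\ge4$, $S\ge3$ and $0<\epsilon\le\epsilon_0$, for a small absolute constant $\epsilon_0$.

**Theorem 1 (Minimax sample complexity).** *For all $A,S\ge2$ and $m\ge m_0S/\log S$, Algorithm 1 satisfies*
$$
\mathbb E\,\mathcal G(\bar p)\lesssim\delta:=\frac{S}{m\log S}+\frac{\log M}{\sqrt m}.
$$
*Under Assumption 1,*
$$
n^*(A,S,\epsilon)\asymp\frac{AS}{\epsilon\log S}+\frac{A\log^2M}{\epsilon^2}.
$$

**Theorem 2 (Adaptivity).** *Under Assumption 1, $n^*_{\rm fix}\gtrsim A\log A\,\log^2M/\epsilon^2$.*

**Theorem 3 (Capacity estimation).** *Under Assumption 1,*
$$
\frac{AS}{\epsilon\log S}+\frac A{\epsilon^2}\;\lesssim\;n^*_{\rm cap}\;\lesssim\;\frac{AS}{\epsilon\log S}+\frac{A\log^2M}{\epsilon^2}.
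$$

**Remark 1 (The empirical channel).** Let all rows put mass $1-w$ on one output and spread $w=\min\{1,(S-1)/(2m)\}$ uniformly over the others, so that $C=0$. With $m$ samples per input, the first empirical row puts expected mass at least $w/2$ on outputs absent from the second. Under the uniform distribution on these two inputs, each output contributes nonnegatively to the empirical mutual information. Hence the empirical capacity has mean at least $(w/4)\log2$, and this estimator needs $\Omega(AS/\epsilon)$ uses.

**Remark 2 (Scope).** Theorem 3 leaves a factor $\log^2M$ in its second term. We do not determine the cost of intermediate amounts of interaction, and we have not optimized the constants.

## 5 Proof Outline

The proof has four steps. Let $\rho_t(x)=\langle W_x,R_t(x,\cdot)\rangle$ be the conditional mean reward of input $x$.

**Step 1. Actor Analysis.** Rewards enter the regret through their conditional means. Their size affects only the stepsize.

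**Lemma 1 (Actor bound).** *Suppose each $R_t$ is determined before $X_t$ is drawn, $|R_t|\le b$, and $n^{-1}\sum_t\mathbb E R_t(X_t,Y_t)^4\lesssim\sigma^4$. Then*
$$
\frac1n\sum_t\mathbb E\langle p^*-p_t,\rho_t\rangle\lesssim\frac{\sigma}{\sqrt m}.
$$

**Step 2. Bias of the Corrected Logarithm.** The statistic (3) obtains a small bias at the price of larger fluctuations.

**Lemma 2 (Corrected logarithm).** *Let $N\sim\mathrm{Poisson}(\lambda)$, $G(\lambda)=\mathbb Eg(N)$, $\Gamma=10^L$ and $U=|\sqrt N-\sqrt\lambda|$. Then*
$$
\lambda\le e^{G(\lambda)}\le\lambda+1/L,\tag{8}
$$
$$
|g(N)-\log(1+\lambda)|\le\frac{2\Gamma(1+U)^2}{\sqrt{1+\lambda}},\qquad\operatorname{Var}\big(\lambda g(N)-N\big)\lesssim\Gamma^2.\tag{9}
$$

**Step 3. Dual-Critic Analysis.** With many inputs, a coding bound for the critic combines with (2).

**Lemma 3 (Many inputs).** *If $A\ge S^{1/100}$, then $\mathbb E\,\mathcal G(\bar p)\lesssim\delta$.*

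With few inputs, the same pools supply an approximate supergradient at every $p$.

**Lemma 4 (Few inputs).** *Let $A<S^{1/100}$. With probability $1-O(1/m)$ over the pools, the following hold for every $p$, where $q=pW$ and $r=r_{\lceil mp\rceil}$:*

*(a) $\langle q^*-q,r\rangle\ge H(q^*)-H(q)-O(\delta)$.*

*(b) $|r-f_x|\le b$ for all $x$, and $\sum_{x,y}p_xW_x(y)(r(y)-f_x(y))^4\lesssim\sigma^4$.*

*Moreover:*

*(c) $\mathbb E\max_x|\langle W_x,f_x\rangle-h_x|\lesssim\delta$, and $\sigma/\sqrt m\lesssim\delta$.*

**Step 4. Matching the Bias and Variance Terms.** Two families of erasure channels show that both terms are necessary.

**Lemma 5 (Variance term).** *Under Assumption 1,*
$$
n^*\gtrsim\frac{A\log^2M}{\epsilon^2},\qquad n^*_{\rm fix}\gtrsim\frac{A\log A\log^2M}{\epsilon^2},\qquad n^*_{\rm cap}\gtrsim\frac A{\epsilon^2}.
$$

**Lemma 6 (Bias term).** *Under Assumption 1, $\min\{n^*,n^*_{\rm cap}\}\gtrsim AS/(\epsilon\log S)$.*

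Appendix F assembles the theorems.

## Appendix A. Actor Analysis: Proof of Lemma 1

Let $v=(1-\gamma)p^*+\gamma p_1$. The optimality condition for (7) gives
$$
\eta\langle v-p_t,\hat\rho_t\rangle\le\Phi(v,p_t)-\Phi(v,p_{t+1})+\big[\eta\langle p_{t+1}-p_t,\hat\rho_t\rangle-\Phi(p_{t+1},p_t)\big].
$$
Only the coordinate $X_t$ can contribute positively to the bracket. Write $a=p_t(X_t)$, $R=R_t(X_t,Y_t)$ and $p_{t+1}(X_t)=(\sqrt a+s)^2$. Since $\eta|R|/\sqrt a\le b/\sqrt{m\gamma}=1/2$, its contribution is
$$
\frac{\eta R}{a}(2s\sqrt a+s^2)-\frac{s^2}{\sqrt a}\le\frac{2\eta Rs-s^2/2}{\sqrt a}\le\frac{2\eta^2R^2}{\sqrt a}.
$$
As $\mathbb E[1/a]=A$, Cauchy–Schwarz gives $\mathbb E[R^2/\sqrt a]\le\sqrt{A\,\mathbb ER^4}$.

Also $\Phi(v,p_1)\le2\sqrt A$, the conditional mean of $\hat\rho_t$ is $\rho_t$, and $|\langle p^*-v,\rho_t\rangle|\le2\gamma b=8/\sqrt m$. Summing over $t$ yields
$$
\frac1n\sum_t\mathbb E\langle p^*-p_t,\rho_t\rangle\lesssim\frac{\sqrt A}{\eta n}+\eta\sqrt A\,\sigma^2+\frac1{\sqrt m}\lesssim\frac\sigma{\sqrt m}.\qquad∎
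$$

## Appendix B. Corrected Logarithm: Proof of Lemma 2

**Mean.** Let $\lambda>0$. From $\psi(j+1)=\psi(1)+\int_0^1(1-(1-s)^j)\,ds/s$ and the standard formula for the exponential integral,
$$
\mathbb E\psi(N+1)=\psi(1)+\int_0^1\frac{1-e^{-\lambda s}}s\,ds=\log\lambda+e^{-\lambda}\int_0^\infty\frac{e^{-t}}{\lambda+t}\,dt.
$$
Since $\mathbb E[N!\beta_N]=e^{-\lambda}\sum_j\beta_j\lambda^j$, we obtain
$$
G(\lambda)-\log\lambda=e^{-\lambda}Q(\lambda)\int_0^\infty\frac{e^{-t}\,dt}{(\lambda+t)Q(-t)}.
$$
Laguerre polynomials are bounded in absolute value by $e^{\lambda/2}$ on $[0,\infty)$ [14, §7.21]. Thus $0\le e^{-\lambda}Q(\lambda)\le1$.

Also $Q(-t)\ge(1+Lt)^2$. The weight $(1+Lt)^{-2}$ is at most one and integrates to $1/L$, while $1/(\lambda+t)$ is decreasing. Therefore
$$
0\le G(\lambda)-\log\lambda\le\int_0^{1/L}\frac{dt}{\lambda+t}=\log\frac{\lambda+1/L}{\lambda}.
$$
This proves (8). The case $\lambda=0$ follows by continuity.

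**Coefficients.** Write $Q(\lambda)=\sum_ia_i(-\lambda)^i$. Expanding the square gives $0\le i!\,a_i\le2^i\binom{2L}i$, and
$$
\frac{Q(-t)-Q(\lambda)}{\lambda+t}=\sum_ia_i\sum_{j<i}(-\lambda)^jt^{i-1-j}.
$$
Because $Q(-t)\ge1$, we have $|\beta_j|\le\sum_{i>j}a_i(i-1-j)!$. Hence $(j+1)!\,|\beta_j|\le\sum_ii!\,a_i\le9^L$. Together with $|\psi(z)-\log z|\le1/z$, this gives
$$
|g(j)-\log(j+1)|\le\Gamma/(j+1).\tag{10}
$$

**Fluctuations.** Put $s=\sqrt{N+1}$ and $u=\sqrt{\lambda+1}$. Then $|s-u|\le U$ and $u/\min\{s,u\}\le1+U$. By (10),
$$
|g(N)-\log u^2|\le\frac{\Gamma(1+U)^2}{u^2}+\frac{2U(1+U)}u,
$$
which gives the first part of (9).

For $z=s/u$ we have $0\le z^2-1-\log z^2\le(z-1)^2(1+2/z)$. Thus
$$
|u^2\log z^2-(N-\lambda)|\le3(1+U)^3.
$$
Combining this with (10) and the first part of (9),
$$
|\lambda(g(N)-\log u^2)-(N-\lambda)|\lesssim\Gamma(1+U)^3.
$$
By Fact 4, $\mathbb EU^6\lesssim1$, which proves the variance bound. ∎

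## Appendix C. Dual Critic with Many Inputs: Proof of Lemma 3

In this regime $\log S\le100\log M$. Also $|R_t|\le2\log m+\log S\le b$, so clipping is inactive.

**Row entropies.** Let $Z_{x,1},Z_{x,2},\dots$ be the i.i.d. errors of the successive estimates of $h_x$, and let $\bar Z_{x,j}$ be the average of the first $j$. Fact 2 gives $\mathbb EZ_{x,j}^2\lesssim\delta^2$. The averages form a reverse martingale, so Doob's inequality gives $\mathbb E\sup_j\bar Z_{x,j}^2\lesssim\delta^2$. Hence
$$
\mathbb E\langle p^*,|\hat h_t-h|\rangle\lesssim\delta.\tag{11}
$$

Let $J_x$ be the number of estimates computed for $x$. Each average is used for at most $m$ plays of $x$. By Hardy's inequality,
$$
\sum_t\big(\hat h_t(X_t)-h_{X_t}\big)^2\le m\sum_x\sum_{j\le J_x}\bar Z_{x,j}^2\le4m\sum_x\sum_{j\le J_x}Z_{x,j}^2.
$$
The event $\{J_x\ge j\}$ is independent of $Z_{x,j}$, and $\sum_xJ_x\le2A$. So the right side has expectation $O(n\delta^2)$, and Cauchy–Schwarz gives
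$$
\frac1n\sum_t\mathbb E\langle p_t,|\hat h_t-h|\rangle\lesssim\delta.\tag{12}
$$

**Actor bound.** If $r_t(Y_t)>s$, then $K_t(Y_t)+1<(n+S)e^{-s}$. This can happen at most $(n+S)e^{-s}$ times per output, hence in a fraction at most $2S^2e^{-s}$ of the rounds. Therefore $n^{-1}\sum_tr_t(Y_t)^4\lesssim\sigma^4$ on every run, and Lemma 1 applies.

Since $\sum_ye^{-r_t(y)}\le1+S/m^2$, identity (1) gives $\langle q^*,r_t\rangle\ge H(q^*)-O(\delta)$.

Let $\hat q$ be the empirical distribution of $Y_1,\dots,Y_n$. Multiplying the ratios in (4) gives
$$
\sum_tr_t(Y_t)\le\log\binom{n+S-1}{S-1}+\log\frac{n!}{\prod_y(n\hat q(y))!}\le S\log(n+1)+nH(\hat q).
$$
By Fact 6, $S\log^2n/n\lesssim S^{199/200}\log^2m/m\lesssim\delta$. Lemma 1, (11) and (12) now yield
$$
\mathbb E\big[C-H(\hat q)+\langle\bar p,h\rangle\big]\lesssim\delta.
$$
Put $\bar q=\bar pW$ and $c(y)=q^*(y)+1/n$. Since $\mathbb E\hat q=\mathbb E\bar q$, applying (1) to $\hat q$ turns this into
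$$
\mathbb E\Big[\sum_x\bar p_x\big(C-D_x(c)\big)+d(\hat q,c)\Big]\lesssim\delta.\tag{13}
$$
Both terms are nonnegative, because Fact 1 gives $D_x(c)\le C$.

**From $\hat q$ to $\bar q$.** By Fact 5 and a union bound, with probability at least $1-1/n$ we have $|\sqrt{\hat q(y)}-\sqrt{\bar q(y)}|\le\sqrt\tau$ for all $y$, where $\tau\asymp(\log n)/n$. Fix $y$ and omit it from the notation. There are two cases.

- If $|\sqrt{\bar q}-\sqrt c|\le2\sqrt\tau$, then Fact 3 and $c\ge1/n$ give $d(\bar q,c)\lesssim\tau\log n$.
- Otherwise $|\sqrt{\hat q}-\sqrt c|\ge\frac12|\sqrt{\bar q}-\sqrt c|$, and either $\bar q\le c$ or $\hat q\ge\bar q/4$. Fact 3 then gives $d(\bar q,c)\lesssim d(\hat q,c)$.

Summing over $y$ gives $d(\bar q,c)\lesssim d(\hat q,c)+\delta$. On the complementary event, use $\mathcal G\le\log M$. The lemma follows from (2) and (13). ∎

## Appendix D. Dual Critic with Few Inputs: Proof of Lemma 4

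Call a pool *regular* if each of its counts $N$, with mean $\lambda$, satisfies $|\sqrt N-\sqrt\lambda|\le\sqrt\Lambda$. A pool has $S(m+1)^A$ counts. By Fact 4, both pools are regular with probability at least $1-1/m$ when $c_1$ is large.

Condition on a regular second pool. Fix $k$ and drop it from the notation. Then $\lambda\le4T$ on $\mathcal B$ and $\lambda\ge T/4$ off $\mathcal B$. Write $r=\log(m/\nu)+\xi$, where
$$
(\nu,\xi)=\begin{cases}(4T,\;0)&\text{on }\mathcal E,\\ \big(e^{G(\lambda)},\;G(\lambda)-g(N)\big)&\text{off }\mathcal E.\end{cases}
$$
The vector $\nu$ is now deterministic, and $\nu\ge\lambda$. By (9) and Fact 4, the $\xi(y)$ are independent and centered, with sub-exponential norms $O(\Gamma/\sqrt{1+\lambda(y)})$. If the first pool is also regular and $c_2$ is large, then
$$
\max\big\{|\xi|,\;|g(N)-\log(1+\lambda)|\big\}\le\frac{\sqrt T}{2\sqrt{1+\lambda}}.\tag{14}
$$

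**Absorbing the noise.** Put $\mu=mq^*$ and $D=d(\mu,\nu)$. We claim that, with probability $1-O(1/m)$, simultaneously for all $k$,
$$
|\langle\mu-\lambda,\xi\rangle|\le D+O\big(S/L+T^2\sqrt S\big).\tag{15}
$$
Divide the outputs outside $\mathcal E$ into three classes.

*Class 1: $y\notin\mathcal B$ and $\mu\ge100\lambda$.* Here $|\xi|\le1$ by (14), and $\nu\le2\lambda$. So $d(\mu,\nu)\ge\mu(\log50-1)\ge2\mu$ at each such output. This class contributes at most $D/2$.

*Class 2: $y\notin\mathcal B$ and $\mu<100\lambda$.* Here $|\nu-\lambda|\le1$, and $(\mu-\nu)^2\lesssim\lambda\,d(\mu,\nu)$ by Fact 3. The sum of $(\mu-\lambda)^2/(1+\lambda)$ over this class is therefore $O(D+S)$.

*Class 3: $y\in\mathcal B\setminus\mathcal E$.* Put $F=ST+\sum_{\mathcal B}\mu$. Fact 3 gives $\mu\le d(\mu,\nu)+2\nu$ at each output, so $F\lesssim D+ST$.

Since $y$ is unmarked, $N'_x(y)\le T^{-4}\sum_{\mathcal B}N'_x$ for every $x$. Regularity gives $mW_x\le2N'_x+2\Lambda$ and $N'_x\le2mW_x+2\Lambda$. Hence
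$$
mW_x(y)\le4T^{-4}\Big(S\Lambda+\sum_{\mathcal B}mW_x\Big)+2\Lambda.
$$
Averaging over $x\sim p^*$ gives $\mu(y)\le4F/T^4+2T$. The sum of $\mu^2+\lambda^2$ over this class is thus at most $4F^2/T^4+2TF+16ST^2$.

Summing over Classes 2 and 3,
$$
V:=\sum\frac{(\mu-\lambda)^2}{1+\lambda}\lesssim\frac{D^2}{T^4}+\frac{S^2}{T^2}+TD+ST^2.
$$
By Bernstein's inequality (Fact 4), with probability at least $1-2e^{-\Lambda}$ these classes contribute at most a constant times
$$
\Gamma\Lambda\sqrt V\le\sqrt{TV}\lesssim\frac D{T^{3/2}}+\frac S{\sqrt T}+T\sqrt D+T^{3/2}\sqrt S.
$$
We have $\sqrt T\ge L$, and $T$ is large when $m_0$ is. By Young's inequality, their contribution is at most $D/2+O(S/L+T^2\sqrt S)$. A union bound over $k$ proves (15).

**Part (a).** For $k=\lceil mp\rceil$ we have $mq\le\lambda$ and $|\lambda|\le m+A$. Identity (1) with $c=\nu/m$ gives
$$
m\langle q^*-q,r\rangle=m\big(H(q^*)-H(q)\big)+D-d(mq,\nu)+\langle\mu-\lambda,\xi\rangle+\langle\lambda-mq,\xi\rangle.
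$$
Since $\nu\ge mq$ and $|\mathcal E|\le AT^4$, (8) gives
$$
d(mq,\nu)\le|\nu|-m\le A+S/L+4AT^5.
$$
By (14), $|\langle\lambda-mq,\xi\rangle|\le A\sqrt T$. The slack $D$ cancels the term $D$ in (15). The remaining error is $O((S/L+AT^5\sqrt S)/m)$. Since $AT^5\sqrt S\lesssim S^{0.71}\log^{10}m$, Fact 6 shows that this is $O(\delta)$.

**Part (b).** By (14), $|r-f_x|\lesssim\sqrt T+\log m\lesssim m^{0.04}\log m$. This is below $b$ for large $m_0$.

Let $X\sim p$ and $Y\sim W_X$, and decompose
$$
r(Y)-f_X(Y)=\log\frac{W_X(Y)}{q(Y)}+\big[r(Y)+\log q(Y)\big]-\big[f_X(Y)+\log W_X(Y)\big].
$$
The first term is at most $\log(1/p_X)$, so it exceeds $s$ with probability at most $Ae^{-s}$. By Markov's inequality it is below $-s$ with probability at most $e^{-s}$. Its fourth moment is therefore $O(\log^4(eA))$.

Off $\mathcal E$, (14) gives
$$
|r+\log q|\le\log\frac{1+\lambda}{mq}+\sqrt{\frac T{1+\lambda}}.
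$$
On $\mathcal E$, we have $|r+\log q|=\log(4T/(mq))$. Using $mq\le\lambda$ and $\log^4z\lesssim z$ for $z\ge1$, we obtain
$$
\langle q,|r+\log q|^4\rangle\lesssim1+ST^2/m.
$$
The same calculation applies to $f_x$ under $W_x$. This proves (b).

**Part (c).** With $\lambda=mW_x$ and $N=N_x$,
$$
m\big(h_x-\langle W_x,f_x\rangle\big)=\sum_y\lambda\big(G(\lambda)-\log\lambda\big)+\sum_y(N-\lambda)+\sum_y\zeta_y,
$$
where $\zeta_y$ is $\lambda g(N)-N$ minus its mean. We bound the three sums in turn.

- The first lies in $[0,S/L]$ by (8).
- The second is a centered $\mathrm{Poisson}(m)$ variable. By Fact 4, its maximal absolute value over $x$ has expectation $O(\sqrt{m\log A}+\log A)$.
- The third has variance $O(S\Gamma^2)$ by (9). Its maximal absolute value therefore has expectation $O(\Gamma\sqrt{AS})$.

Each bound is $O(m\delta)$, the last by Fact 6. Finally,
$$
(ST^2/m)^{1/4}m^{-1/2}\le T\sqrt S/m+m^{-1/2}\lesssim\delta,
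$$
so $\sigma/\sqrt m\lesssim\delta$. ∎

## Appendix E. Lower Bounds: Proofs of Lemmas 5 and 6

### Proof of Lemma 5

Choose $\kappa$ disjoint groups of $J$ inputs each, where $2\le\kappa\le S-1$. Put $\Delta=200\epsilon/\log\kappa$ and $a=\frac12+\Delta$. One input in each group is *good*, chosen uniformly and independently. All other inputs are *bad*.

An input of group $j$ produces output $j$ with probability $a$ if it is good and $\frac12$ if it is bad. Otherwise it produces an erasure symbol. Inputs outside the groups behave as bad inputs of group 1. The KL divergence between a good and a bad row of one group is at most $4\Delta^2$ in either direction.

**A good distribution identifies the good inputs.** Let $c$ be the output law of the uniform distribution on the good inputs, and discard unused outputs. Then $D_x(c)=a\log\kappa$ for good inputs and $D_x(c)\le\frac12\log\kappa+4\Delta^2$ for bad ones. For small $\epsilon_0$, identity (2) gives $C=a\log\kappa$ and
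$$
\mathcal G(p)\ge\tfrac12\Delta\log\kappa\cdot p(\text{bad})+\mathrm{KL}(pW\|c).
$$
So $\mathbb E\,\mathcal G(\hat p)\le\epsilon$ implies $\mathbb E\hat p(\text{bad})\le0.01$ and $\mathbb E\|\hat pW-c\|_1\le\sqrt{2\epsilon}$.

In each group, guess that the input with the largest weight under $\hat p$ is good. Let $w_j$ be the total weight of the bad inputs that can produce output $j$. If the guess in group $j$ is wrong, then $\hat pW(j)\le2aw_j$. Since $c(j)=a/\kappa$, this implies
$$
1/\kappa\le2w_j+2|\hat pW(j)-c(j)|.
$$
The expected fraction of wrong guesses is thus at most $0.02+2\sqrt{2\epsilon}\le0.1$.

**Adaptive learners.** Take $\kappa=\min\{S-1,\lfloor A/2\rfloor\}$ and $J=\lfloor A/\kappa\rfloor\ge2$. Suppose the learner has budget $n$, and put $u=10n/\kappa$. At most $\kappa/10$ groups are used more than $u$ times.

Fix a group and the good inputs of all other groups. Stop the transcript just before this group's use count would exceed $u$. Let $\mathbb P_i$ be the law of the stopped transcript when the $i$th input of the group is good, and $\mathbb P_0$ its law when none is. The chain rule gives
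$$
\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\Delta^2u.
$$
By Pinsker's and Jensen's inequalities, the probability of guessing correctly after at most $u$ uses of the group is at most $1/J+\sqrt{2\Delta^2u/J}$. Therefore
$$
0.9\le0.1+0.5+\sqrt{20\Delta^2n/(\kappa J)}.
$$
Since $\kappa J\ge A/2$ and $\log\kappa\asymp\log M$, we get $n\gtrsim A\log^2M/\epsilon^2$.

**Non-adaptive learners.** For $A<64$, the preceding bound suffices. Otherwise take $\kappa=\min\{S-1,\lfloor\sqrt A\rfloor\}$ and $J=\lfloor A/(2\kappa)\rfloor\ge4$. Form the groups from inputs whose expected number of uses is at most $2n/A$. At least half of the inputs qualify.

For the full transcript, $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le8\Delta^2n/A$. Fano's inequality gives
$$
0.9\log J\le8\Delta^2n/A+\log2.
$$
Since $\log J\asymp\log A$ and $\log\kappa\asymp\log M$, the second claim follows.

**Capacity estimation.** Take $\kappa=2$. If all inputs are bad, the capacity is $\frac12\log2$. Now make one uniformly chosen input good. Using it and a bad input of the other group equally often gives mutual information at least $\frac12(1+\Delta)\log2$. The capacities thus differ by at least $100\epsilon$. The two transcript laws are within $\sqrt{2\Delta^2n/A}$ in total variation, so accuracy $\epsilon$ requires $n\gtrsim A/\epsilon^2$. ∎

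### Proof of Lemma 6

For bounded $S$ the claim follows from Lemma 5, so assume that $S$ exceeds a large absolute constant. Let $H_2$ be the binary entropy. Fix $\theta\in(0,0.01]$ with $\theta+H_2(\theta+\sqrt\theta)\le0.02$, and then fix a large constant $K$. Put $\ell=\lceil2\log_2S\rceil$ and $S'=S-1$.

**Matching moments.** Let $z_j=K^2j^2$ for $1\le j\le\ell$. For polynomials $f$ of degree at most $\ell$, Lagrange interpolation gives
$$
f(1)=\alpha_0f(K)+\sum_{j\ge1}\alpha_jf(z_j),
$$
where
$$
|\alpha_j|\le\frac{K-1}{z_j-K}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}\le\frac1{Kj^2}\cdot\frac{2(\ell!)^2}{(\ell-j)!(\ell+j)!}\le\frac2{Kj^2}.
$$
In particular, $\alpha_0=1-\sum_{j\ge1}\alpha_j>0$.

Move the negative terms to the left and normalize. This gives probability measures $\omega_0,\omega_1$ on $[1,K^2\ell^2]$ whose first $\ell$ moments agree. Moreover, $\int\log z\,d\omega_0\lesssim(\log K)/K$, and $\omega_1$ is supported in $[K,\infty)$.

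Let $U_i$ equal $z$ with probability $\omega_i(z)/z$, and zero with the remaining probability. Then $U_0$ and $U_1$ have mean one and equal first $\ell$ moments, and
$$
\mathbb E[U_0\log U_0]\lesssim(\log K)/K,\qquad\mathbb P(U_1>0)\le1/K.
$$

Draw $S'$ independent copies $U(y)$ of $U_i$, and normalize them to a distribution $P$. The variables are bounded by $K^2\ell^2$. By Chebyshev's inequality, for large $K$ and then large $S$, the following hold with probability at least $1-\theta$:

- $\sum_yU(y)\ge S'/2$;
- if $i=0$, then $\mathrm{KL}(P\|\mathrm{Unif})\le\theta$;
- if $i=1$, then $P$ has at most $\theta S'$ support points.

Let $\Pi_i$ be the law of $P$ conditioned on this event.

**The two row types are hard to distinguish.** Put $s=1/(4eK^2\ell)$. Expanding the exponential in the Poisson probabilities shows that the mixtures $\mathrm{Poisson}(sU_0)$ and $\mathrm{Poisson}(sU_1)$ are at $\ell_1$ distance at most
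$$
\sum_{j>\ell}\frac{(2sK^2\ell^2)^j}{j!}\le2^{-\ell}\le S^{-2}.
$$
The corresponding vectors of $S'$ counts are therefore within $1/S$ in total variation.

Given $U$, listing the counted symbols in random order produces i.i.d. samples from $P$. When $\sum_yU(y)\ge S'/2$, there are at least $v=\lfloor sS'/4\rfloor$ of them with probability at least $1-\theta$. Hence the laws of $v$ samples from $P\sim\Pi_0$ and from $P\sim\Pi_1$ are within $1/S+4\theta\le5\theta$. Note that $v\asymp S/\log S$.

**Planting one row.** Put $w=50\epsilon$. Input $x$ produces an erasure with probability $1-w$, and otherwise a sample from $P_x$. The mutual information is then $w$ times that of the channel $(P_x)_x$.

Choose $x^*$ uniformly. In the *null* model, all rows are drawn independently from $\Pi_0$. In the *planted* model, row $x^*$ is instead drawn from $\Pi_1$.

Suppose $n\le Av/(20w)$. In the null model, $x^*$ is independent of the transcript. The probability of seeing more than $v$ unerased outputs from $x^*$ is thus at most $wn/(Av)\le0.05$. Couple the first $v$ such outputs in the two models. The two joint laws of $x^*$ and the transcript are then within $0.05+5\theta\le0.1$. In the planted model, therefore,
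$$
\mathbb E\hat p(x^*)\le1/A+0.1\le0.35.
$$

Conditioning on whether $X=x^*$ gives $I(p)\le w(H_2(p(x^*))+\theta)$. By Pinsker's inequality, a null row gives mass at most $\theta+\sqrt\theta$ to the support of $P_{x^*}$. Use $x^*$ and one other input equally often. Fano's inequality then gives
$$
C\ge w\big(\log2-H_2(\theta+\sqrt\theta)\big).
$$
Since $\log2-H_2(t)\ge2(t-\frac12)^2$, Jensen's inequality yields
$$
\mathbb E\,\mathcal G(\hat p)\ge w(2\cdot0.15^2-0.02)>\epsilon.
$$
Thus $n^*>Av/(20w)\asymp AS/(\epsilon\log S)$.

Finally, the capacity is at most $0.01w$ in the null model and at least $0.67w$ in the planted model. The transcripts are within $0.1$ in total variation, so no estimator has mean error at most $\epsilon$ in both. This gives the same bound for $n^*_{\rm cap}$. ∎

## Appendix F. Proofs of Theorems 1–3

**Theorem 1.** Lemma 3 covers many inputs. With few inputs, the pools exceed their size limit with probability $O(1/m)$. Condition on pools satisfying Lemma 4(a) and (b). Then
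$$
\mathcal G(p_t)\le\langle p^*-p_t,\rho_t\rangle+O(\delta)+2\max_x|\langle W_x,f_x\rangle-h_x|.
$$
Average over $t$ and use the concavity of $I$. Apply Lemma 1 conditionally on the pools, and then Lemma 4(c). The excluded events contribute $O(\log M/m)$. Hence $\mathbb E\,\mathcal G(\bar p)\lesssim\delta$.

Taking $m$ to be a large multiple of $S/(\epsilon\log S)+\log^2M/\epsilon^2$ gives the upper bound on $n^*$. Lemmas 5 and 6 give the lower bound. ∎

**Theorem 2.** This is the second claim of Lemma 5. ∎

**Theorem 3.** The lower bound follows from Lemmas 5 and 6. For the upper bound, run Algorithm 1. It remains to estimate $I(\bar p)$ with mean error $O(\delta)$ from $O(Am)$ further uses.

With many inputs, draw $Am$ pairs $(X,Y)$ with $X\sim\bar p$. Apply Fact 2 to the last two terms of $I(\bar p)=H(\bar p)+H(Y)-H(X,Y)$. The error is
$$
O\Big(\frac S{m\log S}+\frac{\log(AS)}{\sqrt{Am}}\Big)=O(\delta).
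$$

With few inputs, draw a fresh $\mathrm{Poisson}(m)$ sample from $\bar pW$. Its size exceeds $2m$ with probability $O(1/m)$, in which case we return zero. Form $f=\log m-g(N)$ from its counts. Average $f(Y)-f_X(Y)$ over $m$ further pairs, and clip the result to $[0,\log M]$.

The proofs of Lemma 4(b) and (c) apply to $f$ exactly as they do to $f_x$. So the conditional mean of the average is within $O(\delta)$ of $I(\bar p)$ in expectation. Outside an event of probability $O(1/m)$, its conditional standard deviation is $O(\sigma/\sqrt m)=O(\delta)$. ∎

## Appendix G. Technical Facts

**Fact 1** ([7, Theorem 4.5.1]). $\mathrm{KL}(W_x\|q^*)\le C$ for every input $x$.

**Fact 2** ([19, Theorem 1]). For $m\ge m_0S/\log S$, there is an estimator $\hat H\in[0,\log S]$ based on $m$ i.i.d. samples such that, for every distribution on $S$ points,
$$
\mathbb E(\hat H-H)^2\lesssim\Big(\frac S{m\log S}\Big)^2+\frac{\log^2S}m.
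$$

**Fact 3.** For $a\ge0$ and $c>0$,
$$
(\sqrt a-\sqrt c)^2\le d(a,c)\asymp(\sqrt a-\sqrt c)^2\log(e+a/c),\qquad a\le d(a,c)+2c.
$$
The first inequality follows from $\log z\ge1-1/z$ at $z=\sqrt{a/c}$. For the equivalence, the ratio of the two sides extends to a positive continuous function of $a/c\in[0,\infty]$. The last inequality holds because $\max_a\{a-d(a,c)\}=(e-1)c$.

**Fact 4.** For $N\sim\mathrm{Poisson}(\lambda)$, the Chernoff bound and Fact 3 give
$$
\mathbb P(|\sqrt N-\sqrt\lambda|\ge z)\le2e^{-z^2}.
$$
If independent centered variables $\xi_y$ have sub-exponential norms at most $v_y$ and $\Lambda\ge1$, then $|\sum_y\xi_y|\lesssim\Lambda(\sum_yv_y^2)^{1/2}$ with probability at least $1-2e^{-\Lambda}$. This follows from Bernstein's inequality [18, Theorem 2.8.1].

**Fact 5.** Let $Z$ be a sum of $n\ge2$ adapted indicators, and let $V$ be the sum of their conditional means. Freedman's inequality [6], with a union bound over $\lceil V\rceil$, gives
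$$
|Z-V|\lesssim\sqrt{V\log n}+\log n
$$
with probability at least $1-n^{-3}$. On this event, $|\sqrt Z-\sqrt V|\lesssim\sqrt{\log n}$.

**Fact 6.** For fixed $0\le\vartheta<1$ and $a\ge0$, we have $S^\vartheta\log^am/m\lesssim\delta$. Indeed, if $m\le S^2$, then $\log^am\lesssim S^{1-\vartheta}/\log S$. Otherwise $S^\vartheta\log^am\le m^{\vartheta/2}\log^am\lesssim\sqrt m$.
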